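\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\def\R{\mathbb R}
\def\C{\mathbb C}
\def\A{\mathcal A}
\def\B{\mathcal B}
\def\Cc{\mathcal C}
\def\I{\mathcal I}
\def\Q{\mathcal Q}
\def\T{\mathcal T}
\def\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Res}{Res}

\title{The worst-case H\"older exponent of higher-degree\\ Pareto-spectra of tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ling, He and Qi proved that the cone spectrum of the Tensor Higher-Degree Eigenvalue Complementarity Problem is upper-semicontinuous at every regular triplet of tensors. In this paper, we study the rate of this semicontinuity at the nonnegative orthant of dimension $n\ge2$, when both the tensors and the cone are perturbed. For regular triplets of order $m\ge3$ whose principal resultants do not vanish identically, the H\"older exponent is at least $1/D$, where $D=nm(m-1)^{n-1}$. We construct such triplets whose exponent is at most $11/D$, and equals $1/D$ if $m=3$ or $n=2$. Without the assumption on resultants, the exponent is at least $1/(nm(2m-3)^{n-1})$. For $m=2$, the worst exponent over all regular triplets is exactly $1/\max\{2n,4n-6\}$. The construction also gives third-order tensors with an eigenvalue that moves by order $\eps^{1/(n2^{n-1})}$ under a perturbation of size $\eps$, which is the worst possible. Finally, we show that nonpolyhedral cones admit no universal rate.
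\end{abstract}

\section{Introduction}

Let $\A,\B,\Cc$ be real $m$-th order $n$-dimensional tensors, where $m,n\ge2$, and let $K\subset\R^n$ be a nonzero closed convex cone with dual cone $K^*$. The Tensor Higher-Degree Eigenvalue Complementarity Problem (THDEiCP) of Ling, He and Qi \cite{LHQ} asks for $\lambda\in\R$ and $x\ne0$ such that
\begin{equation}\label{P}
K\ni x\ \perp\ F(\lambda,x):=(\lambda^m\A+\lambda\B+\Cc)x^{m-1}\in K^*.
\end{equation}
The set $\sigma(\Q,K)$ of all such $\lambda$ is the \emph{$K$-spectrum} of the triplet $\Q=(\A,\B,\Cc)$. For $K=\R^n_+$ it is called the \emph{Pareto-spectrum}, and we denote it by $\sigma(\Q)$. The case $m=2$ is the Quadratic Eigenvalue Complementarity Problem (QEiCP) studied by Seeger \cite{See}.

The triplet $\Q$ is \emph{$K$-regular} if $\A x^m\ne0$ for all $x\in K\setminus\{0\}$. Extending results of \cite{See}, it is shown in \cite[Proposition 2.1]{LHQ} that the map $\sigma$ is locally bounded and upper-semicontinuous at every such pair $(\Q,K)$. Thus the eigenvalues of a slightly perturbed problem are close to eigenvalues of the original one. The proof is by compactness and does not say how close. Related qualitative results for tensor complementarity problems can be found in \cite{YLH,Hieu}.

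For matrix eigenvalues the corresponding question has a classical answer. A perturbation of size $\eps$ moves the eigenvalues by $O(\eps^{1/n})$, and a Jordan block shows that this cannot be improved \cite{SS}. For polynomial problems, H\"older estimates are usually derived from effective \L ojasiewicz inequalities, see, e.g., \cite{Kol,LMP}. The standard source of bad examples is the chain of equations of Masser and Philippon, see \cite{Bro,Kol}. With $d=m-1\ge2$, its version for \eqref{P} is
\[
F_i(\lambda,x)=\lambda^mx_i^d-x_1^{d-1}x_{i+1}\quad(1\le i\le n),\qquad x_{n+1}:=0,
\]
and it yields the exponent $1/N$ with $N=m(1+d+\dots+d^{n-1})<2md^{n-1}$. The resultant of $F$, on the other hand, has degree $nmd^{n-1}$. We know of no earlier example that closes this gap of order $n$. Nor is it clear that one should exist, since for fixed $m$ it would have to satisfy exponentially many vanishing conditions with polynomially many tensor entries.

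In this paper, we construct such examples. Let $1/\kappa(\Q)$ be the best H\"older exponent of $\sigma$ at $(\Q,\R^n_+)$, see Definition \ref{index}. Let $\kappa_{m,n}$ be the supremum of $\kappa(\Q)$ over all $\R^n_+$-regular triplets. Let $\kappa^\circ_{m,n}$ be the supremum over those that are also \emph{nondegenerate}, which means that no principal resultant vanishes identically. Nondegeneracy is automatic when $\Cc=\pm\I$, as is assumed in \cite[Sections 3--5]{LHQ}. Our main result is that, for all $m\ge3$ and $n\ge2$,
\begin{equation}\label{main}
\tfrac1{11}\,nm(m-1)^{n-1}\ \le\ \kappa^\circ_{m,n}\ \le\ nm(m-1)^{n-1},
\end{equation}
with equality on the right if $m=3$ or $n=2$. We also prove that
\[
\kappa_{m,n}\le nm(2m-3)^{n-1}\quad(m\ge3),\qquad \kappa_{2,n}=\kappa^\circ_{2,n}=\max\{2n,\,4n-6\}.
\]
In the last formula, the term $4n-6$ is caused by perturbations of the cone.

The paper has six sections. In Section \ref{S2}, we derive the H\"older estimates. Section \ref{S3} contains the main construction, which also applies to the ordinary eigenvalues of a tensor. In Section \ref{S4}, we deduce \eqref{main} and settle the quadratic case. In Section \ref{S5}, we show that the symmetric triplets of \cite[Section 3]{LHQ} behave much better when $m$ is even, and that no rate holds for general cones. Section \ref{Concl} lists what remains open.

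\medskip
\noindent{\bf Notation.} Throughout, $d=m-1$, $[n]=\{1,\dots,n\}$, $e=(1,\dots,1)^\top$ and $x^{[r]}=(x_1^r,\dots,x_n^r)^\top$. The vectors $e_1,\dots,e_n$ form the standard basis. We write $(\A x^{m-1})_i=\sum a_{ii_2\dots i_m}x_{i_2}\cdots x_{i_m}$ and $\A x^m=x^\top\A x^{m-1}$. Every $n$-tuple of real forms of degree $d$ equals $\A x^{m-1}$ for some $\A$, and the unit tensor satisfies $\I x^{m-1}=x^{[d]}$. Norms are Euclidean or Frobenius. As in \cite{LHQ}, $\delta(K_1,K_2)$ is the Hausdorff distance between the intersections of two cones with the closed unit ball. It satisfies $\delta(K_1^*,K_2^*)=\delta(K_1,K_2)$ by \cite{WW}. The word \emph{regular} means $\R^n_+$-regular. Constants denoted by $c$ or implied by $O(\cdot)$ may depend on the unperturbed data.

\section{Some H\"older estimates for the Pareto-spectrum}\label{S2}

In this section, we prove the upper bounds and record how approximate eigenpairs give lower bounds. We first define the quantity under study.

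\begin{definition}\label{index}
Let $\Q$ be regular. Its \emph{H\"older index} $\kappa(\Q)$ is the infimum of the numbers $L\ge1$ for which there is a $c>0$ such that
\begin{equation}\label{hold}
\sigma(\Q',K')\subset\sigma(\Q)+[-c\eps^{1/L},\,c\eps^{1/L}]
\end{equation}
whenever $\eps:=\|\Q'-\Q\|+\delta(K',\R^n_+)$ is small enough.
\end{definition}

We use the following properties of the resultant, see \cite[Chapter 3]{CLO}. For $k$ forms of degree $b$ in $k$ variables, $\Res$ is a homogeneous polynomial of degree $kb^{k-1}$ in their coefficients. It vanishes exactly when the forms have a common zero in $\C^k\setminus\{0\}$, and $\Res(z^{[b]})=1$. For a nonempty set $J\subset[n]$, let $R_J(\lambda)$ be the resultant of the forms $F_i(\lambda,\cdot)$, $i\in J$, restricted to $\C^J$. Then $\deg R_J\le m|J|d^{|J|-1}$.

\begin{definition}
The triplet $\Q$ is \emph{nondegenerate} if no $R_J$ is the zero polynomial.
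\end{definition}

This holds if $\A=\pm\I$ or $\Cc=\pm\I$, because the leading or the constant coefficient of $R_J$ is then $\pm1$. Every Pareto-eigenvalue is a root of some $R_J$, so a nondegenerate triplet has a finite Pareto-spectrum. A similar hypothesis is used for linear pencils in \cite[Theorem 3.3]{FNZ}. It does not follow from regularity.

\begin{example}
Let $n=2$ and $F_1=F_2=(\lambda^m(x_1+x_2)-x_1)(x_1+x_2)^{m-2}$. Then $\A x^m=(x_1+x_2)^m$, so $\Q$ is regular. Every $\lambda\in[0,1]$ is a Pareto-eigenvalue, with eigenvector $(\lambda^m,1-\lambda^m)^\top$. In particular, the counting bound of \cite[Theorem 2.1]{LHQ} needs an additional hypothesis such as nondegeneracy.
\end{example}

Fix a regular triplet $\Q$. Put $N_0=0$ and, for $k\ge1$,
\[
N_k=\begin{cases} mk\,d^{k-1}&\text{if $\Q$ is nondegenerate},\\ mk\,(2d-1)^{k-1}&\text{otherwise}.\end{cases}
\]
Let $\eta(\lambda)=\min\{1,\dist(\lambda,\sigma(\Q))\}$, with $\eta=1$ if $\sigma(\Q)$ is empty. For a nonempty set $J\subset[n]$, define
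\[
\rho_J(\lambda)=\min\Big\{\sum_{i\in J}F_i(\lambda,x)^2+\sum_{i\notin J}\min\{F_i(\lambda,x),0\}^2\ \Big|\ x\ge0,\ x_i=0\ (i\notin J),\ \sum_i x_i^{2d}=1\Big\}.
\]
This function is continuous, and its zeros belong to $\sigma(\Q)$. In the degenerate case, the next proof bounds a minimum through a characteristic polynomial, in the spirit of \cite{Can,JPT}.

\begin{lemma}\label{res}
On every bounded interval, $\eta(\lambda)^{N_{|J|}}\le c\sqrt{\rho_J(\lambda)}$.
\end{lemma}

\begin{proof}
Write $N=N_{|J|}$. We first find a finite list of nonzero polynomials of degree at most $2N$ such that, for each $\lambda\notin\sigma(\Q)$ in the interval, some $p$ in the list satisfies
\begin{equation}\label{plist}
|p(\lambda)|\le c\,\rho_J(\lambda).
\end{equation}
Let $x$ be a minimizer and let $\rho=\rho_J(\lambda)>0$.

Suppose that $\Q$ is nondegenerate. Replacing $F_i(\lambda,z)$ by $F_i(\lambda,z)-F_i(\lambda,x)(x^\top z)^d/\|x\|^{2d}$ for $i\in J$ changes the coefficients by $O(\sqrt\rho)$ and creates the common zero $x$. Hence $R_J(\lambda)=O(\sqrt\rho)$, and $p=R_J^2$ will do.

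In the other case, let $S$ be the support of $x$ and let $M=J\cup\{i\mid F_i(\lambda,x)<0\}$. Put $g(\lambda,z)=\sum_{i\in M}F_i(\lambda,z)^2$ for $z\in\R^S$. The objective function defining $\rho_J$ is of class $C^1$, and on $\R^S$ it has the same value and gradient at $x_S$ as $g$. By the Lagrange condition and Euler's identity, $\nabla_z g(\lambda,x_S)=2d\rho\,x_S^{[2d-1]}$. Thus $(\lambda,\rho)$ is a zero of
\[
\chi(\lambda,r)=\Res\big(rz^{[2d-1]}-\nabla_zg(\lambda,z)/(2d)\big).
\]
This polynomial is monic in $r$, and its degree in $\lambda$ is at most $2m|S|(2d-1)^{|S|-1}\le2N$. Write $\chi=r^j(p(\lambda)+r\,q(\lambda,r))$ with $p\not\equiv0$. Since $\rho>0$, we get \eqref{plist}. There are only finitely many pairs $(S,M)$.

If the lemma were false, there would be a convergent sequence $\lambda_\nu\to\lambda_*$ outside $\sigma(\Q)$ with $\rho_J(\lambda_\nu)/\eta(\lambda_\nu)^{2N}\to0$, along which \eqref{plist} holds with a single $p$. Then $\rho_J(\lambda_*)=0$, so $\lambda_*\in\sigma(\Q)$. The multiplicity of $\lambda_*$ as a root of $p$ is at most $2N$. Therefore
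\[
\eta(\lambda_\nu)^{2N}\le|\lambda_\nu-\lambda_*|^{2N}=O(|p(\lambda_\nu)|)=O(\rho_J(\lambda_\nu)),
\]
which is a contradiction.
\end{proof}

\begin{theorem}\label{upper}
Let $\Q$ be regular. Then \eqref{hold} holds with $L=\max\{N_n,\,N_{n-1}+N_{n-2}\}$. This number equals $N_n$ if $m\ge3$, and $\max\{2n,4n-6\}$ if $m=2$.
\end{theorem}

\begin{proof}
Let $\eps>0$ be small, and let $\lambda\in\sigma(\Q',K')$ have the unit eigenvector $x'$. By the local boundedness of $\sigma$ \cite[Proposition 2.1(ii)]{LHQ}, $\lambda$ lies in a fixed bounded interval. Write $\eta=\eta(\lambda)$, $\delta=\delta(K',\R^n_+)$ and $w'=(\lambda^m\A'+\lambda\B'+\Cc')(x')^{m-1}$. The negative parts of $x'$ and $w'$ have norms at most $\delta$ and $\delta\|w'\|$, respectively. It suffices to show that $\eta^L=O(\eps)$.

Suppose first that $\min_ix_i'>2\delta$. The positive part of $w'$ has norm at least $\|w'\|/2$, so
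\[
0=\langle x',w'\rangle\ge\big(\tfrac12\min\nolimits_ix'_i-\delta\big)\|w'\|.
\]
Hence $w'=0$ and $F(\lambda,x')=O(\eps)$. Lemma \ref{res} with $J=[n]$ gives $\eta^{N_n}=O(\eps)$.

Suppose next that $x_j'\le2\delta$ for some $j$. Let $x$ be obtained from $x'$ by replacing $x_j'$ and all negative coordinates by zero. Then $\|x-x'\|\le3\delta$. Consequently $F_i(\lambda,x)\ge-c\eps$ for all $i$, and $x^\top F(\lambda,x)=O(\eps)$. It follows that
\begin{equation}\label{comp}
x_i\,|F_i(\lambda,x)|=O(\eps)\qquad\text{for all }i.
\end{equation}
Let $\xi=\min_{i\ne j}x_i$. Lemma \ref{res} with $J=[n]\setminus\{j\}$ gives
\begin{equation}\label{xi1}
\xi\,\eta^{N_{n-1}}=O(\eps).
\end{equation}
Put $\tau=\max\{\xi,\sqrt\eps\}$. We claim that
\begin{equation}\label{xi2}
\eta^{N_{n-2}}=O(\tau).
\end{equation}
This is clear if $\tau\ge1/(4\sqrt n)$. Otherwise, replace by zero all coordinates of $x$ that do not exceed $\tau$. The resulting vector $\tilde x$ has norm at least $1/2$, and its support $J$ has at most $n-2$ elements. By \eqref{comp}, we have $F_i(\lambda,\tilde x)=O(\eps/\tau+\tau)=O(\tau)$ for $i\in J$, while $F_i(\lambda,\tilde x)\ge-c\tau$ for $i\notin J$. So \eqref{xi2} follows from Lemma \ref{res}.

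If $\tau=\xi$, then \eqref{xi1} and \eqref{xi2} give $\eta^{N_{n-1}+N_{n-2}}=O(\eps)$. If $\tau=\sqrt\eps$, then \eqref{xi2} gives $\eta^{2N_{n-2}}=O(\eps)$, which is stronger. Finally, $N_n\ge2N_{n-1}$ when $m\ge3$, and $N_k=2k$ when $m=2$.
\end{proof}

For lower bounds we use the following observation.

\begin{lemma}\label{back}
Let $\Q$ be regular and nondegenerate. Suppose that $x(\lambda)\ge0$ tends to a nonzero vector as $\lambda\to\lambda_0$, and that $F(\lambda,x(\lambda))=O(|\lambda-\lambda_0|^N)$. Then $\kappa(\Q)\ge N$. This remains true if only $\Cc$ may be perturbed in Definition \ref{index}.
\end{lemma}

\begin{proof}
Write $x=x(\lambda)$ and put $\Cc'=\Cc-F(\lambda,x)\otimes x^{\otimes d}/\|x\|^{2d}$. Then $\lambda\in\sigma((\A,\B,\Cc'))$ and $\|\Cc'-\Cc\|=O(|\lambda-\lambda_0|^N)$. Since $\sigma(\Q)$ is finite, $\dist(\lambda,\sigma(\Q))\ge|\lambda-\lambda_0|$ for $\lambda$ near $\lambda_0$. Hence \eqref{hold} fails for every $L<N$.
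\end{proof}

\section{Construction of highly sensitive tensor pairs}\label{S3}

In this section, $d\ge2$. We construct systems that depend linearly on a parameter $\mu$ and have approximate solutions of very high order at $\mu=1$. These solutions stay close to the rational normal curve $(1,t,\dots,t^{n-1})$, with $\mu=t^d$. The curve supplies a first small quantity of order $nd$, and each further equation raises the previous small quantity to a power close to $d$. To do so within degree $d$, we expand a power of $u_s-t^s$ and replace the powers of $t$ by monomials. This device is familiar from the description of rational normal curves as set-theoretic complete intersections \cite{RV}. The new point is that $\mu$ supplies the powers of $t$ that the monomials cannot reach.

\subsection{A cascade of equations}

We use variables $u=(u_0,\dots,u_{n-1})$ and give $u_j$ the weight $j$. A polynomial is \emph{admissible} if it equals $f(u)+\mu g(u)$ for real forms $f,g$ of degree $d$. Consider the substitution
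\begin{equation}\label{sub}
\mu=t^d,\qquad u_0=1,\qquad u_1=t,\qquad u_j=t^j+y_j\ \ (2\le j\le n-1),\qquad t=1+y_n.
\end{equation}
It turns polynomials in $(\mu,u)$ into elements of $\R[y_2,\dots,y_n]$. For $2\le s\le n$, let $Y_s$ be the ideal generated by the $y_j$ with $2\le j<s$. In particular, $Y_2=0$.

The monomials of degree $k$ in $u_0,\dots,u_{s-1}$ take every weight from $0$ to $k(s-1)$. Fix one such monomial $M_{k,s}(a)$ of each weight $a$, and put
\begin{equation}\label{lift}
\langle a\rangle_{k,s}=\begin{cases}M_{k,s}(a)&\text{if }0\le a<d\text{ and }a\le k(s-1),\\ \mu\,M_{k,s}(a-d)&\text{if }d\le a\le d+k(s-1).\end{cases}
\end{equation}
Whenever $\langle a\rangle_{k,s}$ is defined, it is congruent to $t^a$ modulo $Y_s$ under \eqref{sub}. Finally, let
\[
p_j=u_j^d-\mu u_{j-1}^d\qquad(1\le j\le n-1).
\]

\begin{lemma}\label{cascade}
Let $G_2,\dots,G_n$ be admissible, and let $q_2,\dots,q_n\ge2$ be integers. Assume that, under \eqref{sub}, each $G_s$ is congruent modulo $Y_s$ to a multiple of $y_s^{q_s}$. For a real number $h\ne0$, define
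\begin{equation}\label{E}
E_1=p_1,\qquad E_s=G_s+h\,p_{s-1}\quad(2\le s\le n).
\end{equation}
For all but finitely many $h$, there is a real analytic curve $u(\mu)$ with $u(1)=e$ such that
\[
E(\mu,u(\mu))=O(|\mu-1|^{q_2q_3\cdots q_n})\qquad\text{as }\mu\to1.
\]
\end{lemma}

\begin{proof}
Apply \eqref{sub}. Then $p_1=0$. For $j\ge2$ we have $p_j\in Y_{j+1}$ and $\partial p_j/\partial y_j=d$ at the origin. Hence $E_1=0$, and
\[
E_s=a_sy_s^{q_s}+\sum_{j=2}^{s-1}b_{sj}y_j\qquad(2\le s\le n)
\]
for some polynomials $a_s,b_{sj}$. For $s\ge3$, the number $b_{s,s-1}(0)$ equals $hd$ plus a constant independent of $h$. Choose $h$ so that none of these numbers is zero.

If $n=2$, then $E_2=a_2y_2^{q_2}$ with $y_2=t-1$, and there is nothing to solve. Let $n\ge3$. Since $q_s\ge2$, the Jacobian matrix of $(E_3,\dots,E_n)$ with respect to $(y_2,\dots,y_{n-1})$ at the origin is triangular, with diagonal entries $b_{s,s-1}(0)$. By the implicit function theorem, the equations $E_3=\dots=E_n=0$ define $y_2,\dots,y_{n-1}$ as analytic functions of $y_n$ that vanish at $0$.

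We show by induction on $s=3,\dots,n$ that $y_{s-1}=O(|y_s|^{q_s})$ along this curve. By the induction hypothesis, $y_j=O(y_{s-1}^2)$ for $2\le j<s-1$. The equation $E_s=0$ therefore reads
\[
\big(b_{s,s-1}(0)+o(1)\big)\,y_{s-1}=-a_sy_s^{q_s},
\]
which proves the claim. Consequently $E_2=a_2y_2^{q_2}=O(|t-1|^{q_2\cdots q_n})$, and all other $E_s$ vanish.

In both cases the lemma follows, because $t\mapsto t^d$ is a local analytic diffeomorphism at $t=1$.
\end{proof}

\subsection{General pairs}

For $s\ge2$, let $r_s$ be the least nonnegative integer such that
\begin{equation}\label{rs}
r_s\,s(s-1)+s\ge d.
\end{equation}
Then $r_s\le d-2$, and $r_s=0$ for $s\ge d$. Put
\[
\ell_{d,n}=nd\prod_{s=2}^{n-1}(d-r_s).
\]

\begin{theorem}\label{pair}
Let $d,n\ge2$. There are admissible polynomials $E_1,\dots,E_n$, with $E_1=u_1^d-\mu u_0^d$, that have the following properties.
\begin{itemize}
\item[\rm(i)] The system $E(0,u)=0$ has no solution in $\C^n\setminus\{0\}$.
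\item[\rm(ii)] There is a real analytic curve $u(\mu)$ with $u(1)=e$ and $E(\mu,u(\mu))=O(|\mu-1|^{\ell_{d,n}})$.
\end{itemize}
Moreover, $\ell_{d,n}\ge nd^{n-1}/11$, and $\ell_{d,n}=nd^{n-1}$ if $d=2$ or $n=2$.
\end{theorem}

\begin{proof}
For $2\le s\le n-1$, put $q_s=d-r_s$ and
\[
G_s=\sum_{i=0}^{q_s}(-1)^i\binom{q_s}{i}\,u_s^{q_s-i}\,\langle si\rangle_{r_s+i,\,s}.
\]
We check that every symbol is defined. Let $k=r_s+i$, so that $si-k(s-1)=i-r_s(s-1)$. Since $i\le d$, we have $si\le d+k(s-1)$. If $si>k(s-1)$, then $i\ge r_s(s-1)+1$, and so $si\ge d$ by \eqref{rs}. Thus one of the two cases of \eqref{lift} applies. The polynomial $G_s$ is admissible, and
\[
G_s\equiv(u_s-t^s)^{q_s}=y_s^{q_s}\pmod{Y_s}.
\]
For $s=n$, put $q_n=nd$ and
\[
G_n=\sum_{a=0}^{nd}(-1)^a\binom{nd}{a}\langle a\rangle_{d,n}\equiv(1-t)^{nd}\pmod{Y_n}.
\]
These symbols are defined because $d\le d(n-1)$. Define $E$ by \eqref{E}, with $h\ne0$ as in Lemma \ref{cascade}. This gives (ii).

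To prove (i), let $E(0,u)=0$. At $\mu=0$, only the symbols $\langle a\rangle_{k,s}$ with $a<d$ survive, and $p_j=u_j^d$. The first equation gives $u_1=0$.

Suppose that $u_0\ne0$. If $2\le s\le n-1$ and $u_1=\dots=u_{s-1}=0$, then every monomial of positive weight in $u_0,\dots,u_{s-1}$ vanishes. Hence $0=E_s=u_s^{q_s}u_0^{r_s}$, and $u_s=0$. By induction, $u_1=\dots=u_{n-1}=0$. But then $E_n=u_0^d\ne0$, which is a contradiction.

So $u_0=0$. A monomial of degree $d$ and weight less than $d$ is divisible by $u_0$, so all the symbols $\langle a\rangle_{d,s}$ vanish. Thus $G_n=0$, and $E_n=0$ gives $u_{n-1}=0$. If $2\le s\le n-1$ and $u_s=0$, then $G_s=\pm\langle sq_s\rangle_{d,s}=0$, and $E_s=0$ gives $u_{s-1}=0$. By descending induction, $u=0$.

It remains to estimate $\ell_{d,n}$. For $2\le s\le d-1$, we have $r_s\le1+\frac{d-1}{s(s-1)}$, that is,
\[
\frac{d-r_s}{d}\ge\Big(1-\frac1d\Big)\Big(1-\frac1{s(s-1)}\Big).
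\]
Now $(1-1/d)^{d-2}>\exp(-1)$, and
\[
\prod_{s\ge2}\Big(1-\frac1{s(s-1)}\Big)\ge\frac12\Big(1-\sum_{s\ge3}\frac1{s(s-1)}\Big)=\frac14.
\]
Hence $\ell_{d,n}\ge nd^{n-1}\exp(-1)/4>nd^{n-1}/11$. If $d=2$, all $r_s$ vanish. If $n=2$, the product defining $\ell_{d,n}$ is empty.
\end{proof}

\begin{example}
For $d=2$, $n=3$ and $h=1$, the construction gives
\begin{align*}
E_1&=u_1^2-\mu u_0^2,\qquad E_2=u_2^2-2\mu u_0u_2+\mu u_1^2+E_1,\\
E_3&=u_0^2-6u_0u_1+u_2^2+\mu\,(15u_0^2-20u_0u_1+14u_1^2-6u_1u_2+u_2^2).
\end{align*}
Under \eqref{sub}, these become $E_1=0$, $E_2=y_2^2$ and
\[
E_3=(1-t)^6+2t^2(t^2-3t+1)\,y_2+(1+t^2)\,y_2^2.
\]
On the branch of $E_3=0$ through $(t,y_2)=(1,0)$, we have $y_2\sim(t-1)^6/2$. So $E_2$ vanishes to order $12=3\cdot2^2$. The classical chain gives only the order $1+2+4=7$.
\end{example}

\subsection{Pairs containing the unit tensor}

With a different choice of the $G_s$, one member of the pair becomes the unit tensor.

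\begin{theorem}\label{unit}
Let $m\ge3$ and $n\ge2$. There are a real $m$-th order $n$-dimensional tensor $\T$, an integer $\ell\ge n(m-1)^{n-1}/(m-2)$ and a real analytic curve $x(\nu)$ with $x(1)=e$ such that
\[
\T x(\nu)^{m-1}-\nu\,x(\nu)^{[m-1]}=O(|\nu-1|^\ell)\qquad\text{as }\nu\to1.
\]
\end{theorem}

\begin{proof}
Define the linear form $u_n=-\sum_{j=0}^{n-1}(-1)^{n-j}\binom nju_j$. Under \eqref{sub}, we have $u_n-t^n\equiv-y_n^n$ modulo $Y_n$. The coefficient of $u_0$ in $u_n$ is $\pm1$, so $x=(u_1,\dots,u_n)^\top$ is a linear change of coordinates. It maps $u=e$ to $x=e$.

For $2\le s\le n$, let $f_s=d+1-\lceil d/s\rceil$, so that $2\le f_s\le d$. Let $\sum_{i<f_s}\gamma_{si}z^i$ be the Taylor polynomial of $z^d$ at $z=1$ of degree $f_s-1$, and put
\[
G_s=u_s^d-\sum_{i<f_s}\gamma_{si}\,u_s^i\,\langle s(d-i)\rangle_{d-i,\,s}.
\]
For $i<f_s$ and $k=d-i$, we have $d\le sk\le d+k(s-1)$. So each symbol is defined and is a multiple of $\mu$. Modulo $Y_s$, the polynomial $G_s$ equals $u_s^d-\sum_i\gamma_{si}u_s^i(t^s)^{d-i}$, which is divisible by $(u_s-t^s)^{f_s}$. Hence Lemma \ref{cascade} applies with $q_s=f_s$ for $s<n$ and $q_n=nf_n$. It gives an approximate solution of order $\ell=n\prod_{s=2}^nf_s$. Since $f_s\ge d(1-1/s)$ for $s<d$ and $f_s=d$ for $s\ge d$, we have
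\[
\ell\ge nd^{n-1}\prod_{s=2}^{d-1}\Big(1-\frac1s\Big)=\frac{nd^{n-1}}{d-1}.
\]
At $\mu=0$, we have $E_1=x_1^d$ and $E_s=x_s^d+hx_{s-1}^d$. Thus $E=U(x^{[d]}-\mu\T x^{m-1})$ for an invertible constant matrix $U$ and some tensor $\T$. It remains to put $\nu=1/\mu$.
\end{proof}

The eigenvalues of $\T$ in the sense of Qi \cite{Qi} are the roots of $\chi_\T(\nu)=\Res(\nu x^{[d]}-\T x^{m-1})$, which is monic of degree $nd^{n-1}$. If $\nu$ is an eigenvalue of $\T'$ and $\eps=\|\T'-\T\|$ is small, then $\chi_\T(\nu)=O(\eps)$. So $\nu$ lies within $O(\eps^{1/(nd^{n-1})})$ of an eigenvalue of $\T$. Theorem \ref{unit} and the rank-one perturbation of Lemma \ref{back} show that this exponent is optimal for $m=3$, and optimal up to a factor $m-2$ in general. For $m=3$, the tensor $\T$ is thus an analogue of a Jordan block. We refer to \cite{HY} for multiplicities of tensor eigenvalues.

\section{Sharpness of the exponents for THDEiCP}\label{S4}

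We now turn the pairs of Section \ref{S3} into regular triplets and prove the main result.

\begin{theorem}\label{mainthm}
Let $m\ge3$ and $n\ge2$. Then
\[
\tfrac1{11}\,nm(m-1)^{n-1}\le m\,\ell_{m-1,n}\le\kappa^\circ_{m,n}\le nm(m-1)^{n-1}
\]
and $\kappa^\circ_{m,n}\le\kappa_{m,n}\le nm(2m-3)^{n-1}$. In particular,
\[
\kappa^\circ_{3,n}=3n\,2^{n-1},\qquad\kappa^\circ_{m,2}=2m(m-1).
\]
The lower bounds hold even if only $\Cc$ is perturbed.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem \ref{upper}. For the lower bounds, take $E$ and $u(\mu)$ from Theorem \ref{pair}, and write $E(\mu,u)=f(u)+\mu g(u)$. Let $V=(I+ee^\top)/(n+1)$. This matrix is invertible, has positive entries and satisfies $Ve=e$. For a real $n\times n$ matrix $U$, put
\[
F(\lambda,x)=U\,E(1+\lambda^m,Vx).
\]
This is of the form \eqref{P}, with $\A x^{m-1}=Ug(Vx)$, $\B=0$ and $\Cc x^{m-1}=UE(1,Vx)$.

Since $g_1(u)=-u_0^d$, the choice $U=-ee_1^\top$ gives $Ug(Vx)>0$ on the standard simplex. By compactness, the same holds for all $U$ in an open set. For these $U$ the triplet is regular.

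Let $\lambda_1\in\C$ satisfy $\lambda_1^m=-1$, so that $F(\lambda_1,x)=Uf(Vx)$. Fix a nonempty set $J\subset[n]$. By Theorem \ref{pair}(i), the $n$ forms $f_i(Vx)$ have no common zero in $\C^J\setminus\{0\}$. Hence neither do $|J|$ generic linear combinations of them, since each combination lowers the dimension of the common zero set. So $R_J(\lambda_1)$ is a nonzero polynomial in the entries of $U$. Choose $U$ in the above open set so that none of these finitely many polynomials vanishes. Then $\Q$ is regular and nondegenerate.

The curve $x(\lambda)=V^{-1}u(1+\lambda^m)$ tends to $e$ as $\lambda\to0$, and $F(\lambda,x(\lambda))=O(|\lambda|^{m\ell_{d,n}})$. Lemma \ref{back} gives $\kappa(\Q)\ge m\ell_{d,n}$. The remaining assertions follow from the last statement of Theorem \ref{pair}.
\end{proof}

For fixed $m$, the same order of growth already occurs when $\A=\I$ and $\Cc=-\I$.

\begin{corollary}\label{cor}
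For $m\ge3$ and $n\ge2$, there is a tensor $\B$ such that $\Q=(\I,\B,-\I)$ satisfies
\[
\kappa(\Q)\ge\frac{n(m-1)^{n-1}}{m-2}.
\]
\end{corollary}

\begin{proof}
Take $\T$ from Theorem \ref{unit}, and let $\B=-\beta\T$ with $\beta=(2^m-1)/2$. Then
\[
F(\lambda,x)=-\beta\lambda\,\big(\T x^{m-1}-\nu(\lambda)x^{[d]}\big),\qquad\nu(\lambda)=\frac{\lambda^m-1}{\beta\lambda},
\]
and $\nu(2)=1$. Apply Lemma \ref{back} at $\lambda_0=2$ to the curve $x(\nu(\lambda))$.
\end{proof}

For QEiCP we obtain the exact value over all regular triplets. When $n\ge4$, moving the cone is more harmful than moving the matrices.

\begin{theorem}\label{quad}
For $n\ge2$, we have $\kappa_{2,n}=\kappa^\circ_{2,n}=\max\{2n,4n-6\}$.
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{upper}. Both examples below have the form $(I,0,C)$, where $C$ is strictly triangular up to a reordering of the indices. They are therefore regular and nondegenerate, and $\sigma(\Q)\subset\{0\}$.

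First let $F_i=\lambda^2x_i-x_{i+1}$ for $i\in[n]$, with $x_{n+1}:=0$. At $x=(1,\lambda^2,\dots,\lambda^{2n-2})^\top$ we have $F=\lambda^{2n}e_n$. So $\kappa(\Q)\ge2n$ by Lemma \ref{back}.

Next let $n\ge3$ and
\[
F_i=\lambda^2x_i-x_{i+1}\quad(i\le n-2),\qquad F_{n-1}=\lambda^2x_{n-1},\qquad F_n=\lambda^2x_n+x_1.
\]
Let $\lambda>0$ be small and let $\mu=\lambda^2$. By the intermediate value theorem, there is a $\theta\in(0,2\mu^{2n-3})$ with $\theta(1-\mu\theta)=\mu^{2n-3}$. For $x=(1,\mu,\dots,\mu^{n-2},-\theta)^\top$, we have
\[
F(\lambda,x)=(0,\dots,0,\mu^{n-1},1-\mu\theta)^\top\ge0,\qquad x^\top F(\lambda,x)=0.
\]
Hence $\lambda\in\sigma(\Q,K')$ for $K'=\R^n_++\R_+x$. If $z=v+sx$ with $v\ge0$ and $s\ge0$, then the negative part of $z$ has norm at most $s\theta\le z_1\theta\le\theta\|z\|$. Thus $\delta(K',\R^n_+)\le\theta<2\lambda^{4n-6}$, and $\kappa(\Q)\ge4n-6$.
\end{proof}

\section{Symmetric triplets and nonpolyhedral cones}\label{S5}

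In this section, we look at two situations in which the answer is entirely different. We first consider the symmetric triplets for which an optimization reformulation is given in \cite[Section 3]{LHQ}. In contrast with Corollary \ref{cor}, their index is bounded when $m$ is even.

\begin{proposition}
Let $m$ be even and let $\Q=(\A,\B,-\I)$, where $\A$ and $\B$ are symmetric and $\A x^m>0$ on $\R^n_+\setminus\{0\}$. Then \eqref{hold} holds with $L=2$. It holds with $L=1$ if $K'=\R^n_+$.
\end{proposition}

\begin{proof}
We show that Lemma \ref{res} holds with $N_k=1$ for all $k\ge1$. Otherwise, there are $\lambda_\nu\to\lambda_*$ outside $\sigma(\Q)$ and minimizers $x_\nu\to x_*$ such that $\rho_\nu:=\rho_J(\lambda_\nu)=o(\eta(\lambda_\nu)^2)$. Then $(\lambda_*,x_*)$ is a Pareto-eigenpair.

Let $P(\lambda,z)=z^\top F(\lambda,z)$ for $z\in\R^J$. By symmetry, $\nabla_zP=m(F_i)_{i\in J}$. Since $P(\lambda_*,x_*)=0$ and $m$ is even,
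\[
\lambda_*\,\partial_\lambda P(\lambda_*,x_*)=(m-1)\lambda_*^m\A x_*^m+\I x_*^m>0.
\]
So, near $(\lambda_*,x_*)$, the equation $P=0$ defines an analytic function $\lambda=\psi(z)$. Both $P$ and $\nabla_zP$ are $O(\sqrt{\rho_\nu})$ at $(\lambda_\nu,x_\nu)$. Hence so are $\lambda_\nu-\psi(x_\nu)$ and $\nabla\psi(x_\nu)$. The \L ojasiewicz gradient inequality \cite{Loj} implies that $|\psi(z)-\psi(x_*)|\le c\|\nabla\psi(z)\|$ near $x_*$. Therefore $\eta(\lambda_\nu)\le|\lambda_\nu-\lambda_*|=O(\sqrt{\rho_\nu})$, which is a contradiction.

The proof of Theorem \ref{upper} uses only Lemma \ref{res} and the monotonicity of $N_k$, so it now gives $L=2$. If $K'=\R^n_+$ and $J$ is the support of a perturbed eigenvector, then $\sqrt{\rho_J(\lambda)}=O(\eps)$. This gives $L=1$.
\end{proof}

For general cones, the semicontinuity in \cite[Proposition 2.1]{LHQ} can be arbitrarily slow.

\begin{proposition}
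Let $m\ge2$, and let $\theta$ be a continuous function on $[0,1]$ with $\theta(0)=0$ and $\theta>0$ elsewhere. There are a closed convex cone $K\subset\R^3$ and a $K$-regular triplet $\Q$ with the following properties. The spectrum $\sigma(\Q,K)$ contains no positive number, but every $\lambda\in(0,1]$ belongs to $\sigma(\Q',K)$ for some $\Q'$ with $\|\Q'-\Q\|\le\theta(\lambda)$.
\end{proposition}

\begin{proof}
Let $K$ be the convex cone generated by the vectors
\[
k(s)=\big(1,\ -ms^{m-1},\ (m-1)s^m+\theta(s)\big)^\top,\qquad0\le s\le1.
\]
It is closed, because these vectors form a compact subset of the plane $x_1=1$. Let $F(\lambda,x)=x_1^{m-1}v(\lambda)$ with $v(\lambda)=(\lambda^m,\lambda,1)^\top$. Then $\A x^m=x_1^m$, so $\Q$ is $K$-regular. For $\lambda>0$, the arithmetic--geometric mean inequality gives
\[
\langle v(\lambda),k(s)\rangle=\lambda^m-ms^{m-1}\lambda+(m-1)s^m+\theta(s)>0\qquad(0\le s\le1).
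\]
Hence $\lambda\notin\sigma(\Q,K)$.

For $\lambda\in(0,1]$, let $\eps$ be the minimum of this expression over $s$. Taking $s=\lambda$ shows that $\eps\le\theta(\lambda)$. The vector $v(\lambda)-\eps e_1$ lies in $K^*$ and is orthogonal to a minimizing $k(s)$. So $\lambda$ becomes a $K$-eigenvalue when $\Cc$ is replaced by $\Cc-\eps\,e_1^{\otimes m}$.
\end{proof}

\section{Conclusions}\label{Concl}

We have quantified the upper-semicontinuity of the cone spectrum of THDEiCP at the nonnegative orthant. For regular nondegenerate triplets of order $m\ge3$, the worst H\"older index is $nm(m-1)^{n-1}$ up to a factor $11$, and it is exactly this number if $m=3$ or $n=2$. For QEiCP, the worst index over all regular triplets is $\max\{2n,4n-6\}$.

Two questions remain open. First, we do not know the exact value of $\kappa^\circ_{m,n}$ when $m\ge4$ and $n\ge3$. Second, for $m\ge3$ we do not know whether degenerate triplets can be more sensitive than nondegenerate ones. Our bounds give $\kappa_{m,n}$ the order $m^n$ for each fixed $n$, but they leave a factor smaller than $11\cdot2^{n-1}$ undetermined.

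\end{document}
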